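\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Sparse Error Reconstruction\\
for Linear Systems under Restricted Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faults and model errors in a dynamic network act as unknown inputs, and often
only a few nodes receive one. Kahl, Weber and Kschischo bounded the error made
when such inputs are reconstructed by convex optimization. Their proof assumes a
linear input-output map with a restricted isometry property, formulated for
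componentwise norms, whose constant is below $\sqrt2-1$. Here, we derive the
bound from one averaging step and one polarization identity. The argument is
self-contained and works for arbitrary normed component spaces. It covers all
isometry constants below $1/\sqrt2$ and gives smaller error constants than the
original argument. An example with four inputs, three outputs and a single
faulty node shows that the bound can fail at $1/\sqrt2$.
\end{abstract}

\noindent
When a network does not behave as its model predicts, one would like to know
which nodes are responsible and what signals they receive. With fewer sensors
than candidate nodes, the data alone do not settle this. Kahl, Weber and
Kschischo \cite{KWK} proposed to choose, among all inputs compatible with the
data, one for which the sum of the component norms is smallest. Their main
guarantee for this method is \cite[Theorem~10]{KWK}, restated as
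\cite[Theorem~6]{KWK2}. For a linear input-output map with a suitable
Restricted Isometry Property (RIP), it bounds the reconstruction error by the
noise level and the distance of the input from a sparse one. This is the theorem
we reprove. The results of \cite{KWK} on spark and coherence are independent of
it and are not treated here.

The original proof \cite[Appendices~A and~D]{KWK} carries an argument of
Cand\`es \cite{Candes} over to direct sums of Banach spaces. It sorts the
reconstruction error into blocks, compares each block with its predecessor,
bounds the interaction of the first two blocks with all later ones, and finally
passes from these two blocks to the whole error. It needs an isometry constant
$\delta<\sqrt2-1$.

For matrices there is a second route. Xu and Xu \cite{XuXu} and Cai and Zhang
\cite{CaiZhang} write the small entries of the error as a convex combination of
sparse vectors, which they construct by induction. With a quadratic identity for
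such combinations, Cai and Zhang reach $\delta<1/\sqrt2$, which is optimal
\cite{DG}. There are extensions to Euclidean blocks \cite{ChenLi} and to cones
in Hilbert spaces \cite{TG}. These results use an inner product on the outputs,
so they do not cover the $L^p$ spaces with $p\neq2$ or the general Banach spaces
admitted in \cite{KWK}.

In this paper, we take the idea of a convex combination from
\cite{XuXu,CaiZhang} and dispense with the induction, the quadratic identity and
the Hilbert structure. The combination is written down explicitly by systematic
sampling, a classical device of survey statistics \cite{Madow}. One weighted
polarization, applied to the vectors of output norms, then gives a linear
inequality that controls the whole error. We first state the result, then
illustrate its hypotheses by two examples. The complete proof is in the
Appendix.

\section*{Background}

\subsection*{Open dynamic systems and their norms}

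The motivating systems are
\begin{equation}\label{eq:system}
  \dot{\vec x}(t)=\vec f(\vec x(t))+\vec w(t),\qquad
  \vec x(0)=\vec x_0,\qquad \vec y(t)=C\vec x(t)
\end{equation}
on an interval $[0,T]$, with a Lipschitz vector field $\vec f$, a measurement
matrix $C$ and an unknown input $\vec w$. Only the input-output map
$\Phi:\vec w\mapsto\vec y$ matters for the theorem. We therefore work, as the
appendix of \cite{KWK} does, with an abstract map
\[
  \Phi:\ \mathcal W=\mathcal W_1\oplus\dots\oplus\mathcal W_L
  \ \longrightarrow\
  \mathcal Y=\mathcal Y_1\oplus\dots\oplus\mathcal Y_P .
\]
The $\mathcal W_i$ and $\mathcal Y_j$ are arbitrary normed spaces, for example
subspaces of $L^p([0,T])$. In the notation of \cite{KWK}, an underline collects
the norms of the components:
\[
  \ul{\vec w}:=\bigl(\norm{w_1},\dots,\norm{w_L}\bigr)\in\mathbb R^L,
  \qquad \norm{\vec w}_q:=\norm{\ul{\vec w}}_q .
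\]
The same notation applies to outputs. The scalar product
$\langle\cdot,\cdot\rangle$ is always the standard one on $\mathbb R^P$.

The support of $\vec w$ is the set of $i$ with $w_i\ne0$, and
$\norm{\vec w}_0$ is its size. For an index set $S$, the input $\vec w_S$ agrees
with $\vec w$ on $S$ and vanishes elsewhere. We fix an integer $k\ge1$. We may
assume $k\le L$, since zero spaces can be appended to $\mathcal W$. Put
\[
  \Sigma_k:=\{\vec w:\norm{\vec w}_0\le k\},\qquad
  \sigma_k(\vec w)_1:=\min_{\vec u\in\Sigma_k}\norm{\vec w-\vec u}_1 .
\]
The minimum is attained by keeping $k$ components of largest norm.

\subsection*{Restricted isometry and the optimization problems}

\begin{definition}[{\cite[Definition~8]{KWK}}]\label{def:RIP}
The map $\Phi$ has the \textbf{RIP of order $2k$} with constant
$\delta\in(0,1)$ if all $\vec u,\vec v\in\Sigma_k$ satisfy
\begin{align}
  \norm{\ul{\Phi(\vec u)}-\ul{\Phi(\vec v)}}_2^2
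    &\ge(1-\delta)\,\norm{\ul{\vec u}-\ul{\vec v}}_2^2 ,\label{eq:lower}\\
  \norm{\ul{\Phi(\vec u)}+\ul{\Phi(\vec v)}}_2^2
    &\le(1+\delta)\,\norm{\ul{\vec u}+\ul{\vec v}}_2^2 .\label{eq:upper}
\end{align}
\end{definition}

Given data $\vec y^{\rm data}\in\mathcal Y$ and a noise level $\epsilon\ge0$,
the sparse reconstruction problem and its relaxation are
\begin{align}
  &\text{minimize }\norm{\vec w}_0\quad\text{subject to }
   \norm{\Phi(\vec w)-\vec y^{\rm data}}_2\le\epsilon ,\label{eq:L0}\\
  &\text{minimize }\norm{\vec w}_1\quad\text{subject to }
   \norm{\Phi(\vec w)-\vec y^{\rm data}}_2\le\epsilon .\label{eq:L1}
\end{align}

\section*{Results}

\subsection*{Accuracy of Convex Input Reconstruction}

\begin{theorem}\label{thm:main}
Let $\Phi$ be linear and have the RIP of order $2k$ with constant
$\delta<1/\sqrt2$. Let $\vec w^*$ be a solution of \eqref{eq:L0}, or any other
input that satisfies its constraint. Then every solution $\hat{\vec w}$ of
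\eqref{eq:L1} satisfies
\begin{equation}\label{eq:bound}
  \norm{\hat{\vec w}-\vec w^*}_2\le
  C_0\,\frac{\sigma_k(\vec w^*)_1}{\sqrt k}+C_2\,\epsilon ,
\end{equation}
where
\[
  C_0=\frac{2}{1-\sqrt2\,\delta},\qquad
  C_2=\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}.
\]
\end{theorem}

\subsection*{Comparison with the Original Statement}

Inequality \eqref{eq:bound} is the conclusion of \cite[Theorem~10]{KWK}. The
main text of \cite{KWK} does not display a threshold for $\delta$, but the proof
in its Appendix~D assumes $\delta<\sqrt2-1$. Theorem~\ref{thm:main} includes
this range, and throughout it both constants are smaller than the ones derived
there.\footnote{The original proof arrives at the noise term
$2C_1\sqrt{1+\delta}\,\epsilon$ with $C_1=2/(1-(1+\sqrt2)\delta)$. Its last line
then omits the leading factor $2$ when naming this coefficient $C_2$. We compare
with the coefficient that is proved, and make no claim about the misprinted
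one.}

\begin{center}
\begin{tabular}{lccc}
\toprule
 & range & $C_0$ & $C_2$\\
\midrule
Proof in \cite{KWK} & $\delta<\sqrt2-1$ &
 $\dfrac{2+2(\sqrt2-1)\delta}{1-(1+\sqrt2)\delta}$ &
 $\dfrac{4\sqrt{1+\delta}}{1-(1+\sqrt2)\delta}$\\[3ex]
Theorem~\ref{thm:main} & $\delta<1/\sqrt2$ &
 $\dfrac{2}{1-\sqrt2\,\delta}$ &
 $\dfrac{2\sqrt2\sqrt{1+\delta}}{1-\sqrt2\,\delta}$\\[2ex]
\bottomrule
\end{tabular}
\end{center}

One could also read \cite[Theorem~10]{KWK} literally, with any $\delta<1$. The
next section settles this reading. For general linear maps it is false
(Example~1). For the system \eqref{eq:system} on the full $L^p$ spaces it is
true, but only because the RIP never holds there (Example~2).

\section*{Examples}

Neither example is used in the proof of Theorem~\ref{thm:main}.

\subsection*{Example 1: Failure at $\delta=1/\sqrt2$}

Let $k=1$, let all component spaces be $\mathbb R$, and let
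$\Phi(\vec w)=M\vec w$ with
\[
  M=\sqrt{\frac32}
  \begin{pmatrix}1/3&1&0&0\\ 1/3&0&1&0\\ 1/3&0&0&1\end{pmatrix}.
\]
The Gram matrix of two distinct columns is either $\frac32I$ or
$\frac12\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$, and the
latter has eigenvalues $1\pm1/\sqrt2$. With $\delta=1/\sqrt2$, every
$\vec z\in\mathbb R^4$ with at most two nonzero entries therefore satisfies
\[
  (1-\delta)\norm{\vec z}_2^2\le\norm{M\vec z}_2^2
  \le(1+\delta)\norm{\vec z}_2^2 .
\]
Since $M$ has nonnegative entries, $\ul{M\vec u}=M\ul{\vec u}$ for
$\vec u\in\Sigma_1$. Taking $\vec z=\ul{\vec u}\mp\ul{\vec v}$ gives
\eqref{eq:lower} and \eqref{eq:upper}.

Now let $\vec w^*=(3,0,0,0)$, $\vec y^{\rm data}=M\vec w^*$ and $0<\epsilon<1$.
The zero input is infeasible, so $\vec w^*$ solves \eqref{eq:L0}, and
$\sigma_1(\vec w^*)_1=0$. Problem \eqref{eq:L1} has a solution by compactness.
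The substitution
\[
  \vec w\ \mapsto\ (0,\ w_2+w_1/3,\ w_3+w_1/3,\ w_4+w_1/3)
\]
preserves the output and does not increase the $1$-norm. Hence some solution has
$\hat w_1=0$, and thus $\norm{\hat{\vec w}-\vec w^*}_2\ge3$. For small
$\epsilon$ this contradicts \eqref{eq:bound}, whatever the constants are. So the
condition $\delta<1/\sqrt2$ cannot be relaxed in a statement that covers all
$k$.

\subsection*{Example 2: Rapidly oscillating inputs}

Suppose $\Phi$ comes from \eqref{eq:system} and is linear, with
$\mathcal W_i=L^p([0,T])$ and Lebesgue norms on the outputs. Let
$\vec w^{(n)}$ have the single nonzero component $\sin(nt)$. Then
$\norm{\vec w^{(n)}}_2$ has a positive limit, while
$|\int_0^t\vec w^{(n)}|\le2/n$ for all $t$. If $K$ is a Lipschitz constant of
$\vec f$, Gronwall's inequality shows that the trajectories for the inputs
$\vec w^{(n)}$ and $\vec 0$ differ by at most $2e^{KT}/n$. Thus
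$\norm{\Phi(\vec w^{(n)})}_2\to0$, and \eqref{eq:lower} with $\vec v=\vec0$
fails for every $\delta<1$.

To apply the theorem to \eqref{eq:system}, one must therefore restrict the
inputs, for instance to finite dimensional subspaces, or change the norms.
Theorem~\ref{thm:main} permits both.

\section*{Discussion}

The proof splits the reconstruction error once, into its $k$ largest components
and the rest. The rest is replaced by one random $k$-sparse input
(Lemma~\ref{lem:average}), to which the RIP applies directly
(Lemma~\ref{lem:polar}). The sorted blocks of \cite{Candes,KWK}, the comparison
of neighbouring blocks and the special role of the second block all disappear.

Several ingredients are borrowed. The first step of the proof of
Theorem~\ref{thm:main} is the standard cone inequality, and polarization is a
standard way to use an RIP; both occur in \cite{Candes}.
Lemma~\ref{lem:average} is a variant of the decomposition in
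\cite{XuXu,CaiZhang}. The sampling scheme that proves it is Madow's
\cite{Madow}, and unbiased random sparsification is a subject in its own right
\cite{Barnes}. Testing the decomposition against the image of the largest
components is done in \cite{XuXu}.

What we add is Lemma~\ref{lem:polar} and the way it closes the argument. For
$\lambda=\sqrt2$, the weights $\lambda\pm1$ in its proof correspond to those in
the identity of Cai and Zhang \cite{CaiZhang}, who keep them fixed and obtain a
quadratic inequality. We let $\lambda$ depend on the error, which makes the
final inequality linear. Moreover, the two squares in the polarization are a
difference and a sum of underlined outputs with nonnegative weights. These are
exactly the expressions in \eqref{eq:lower} and \eqref{eq:upper}, so the
nonlinearity of the underline costs nothing.

We have not determined the best threshold for a fixed $k\ge2$ under
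Definition~\ref{def:RIP}. The proof also does not address nonlinear maps $\Phi$,
or how to verify the RIP for a given network.

\appendix

\section{Averages of Sparse Inputs}

\begin{lemma}\label{lem:average}
Let $r>0$ and $\vec z\in\mathcal W$ with $\norm{\vec z}_\infty\le r/\sqrt k$ and
$\norm{\vec z}_1\le r\sqrt k$. There is a random input $\vec v\in\Sigma_k$,
taking finitely many values, with
\[
  \E\,\vec v=\vec z,\qquad \supp\vec v\subseteq\supp\vec z,\qquad
  \norm{\vec v}_2\le r .
\]
\end{lemma}

\begin{proof}
For $i\in\supp\vec z$ put $\theta_i:=\sqrt k\,\norm{z_i}/r\in(0,1]$. These
numbers sum to at most $k$, so we can lay half-open intervals $J_i$ of lengths
$\theta_i$ end to end in $[0,k)$. Draw $\tau$ uniformly from $[0,1)$. Set
$v_i:=z_i/\theta_i$ if $J_i$ contains one of the $k$ points
$\tau,\tau+1,\dots,\tau+k-1$, and set all other components to zero. At most $k$
components are selected, and each has norm $r/\sqrt k$. As $J_i$ has length at
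most one, it is selected with probability $\theta_i$. Hence $\E\,v_i=z_i$.
\end{proof}

\section{Restricted Isometry and Reconstruction}

\begin{lemma}\label{lem:polar}
Let $\Phi$ be linear and have the RIP of order $2k$ with constant $\delta$. Let
$\vec u,\vec v\in\Sigma_k$ have disjoint supports, with $\vec u\ne\vec0$, and
let $R\ge(\norm{\vec u}_2^2+\norm{\vec v}_2^2)^{1/2}$. Then
\[
  \bigl\langle\ul{\Phi(\vec u)},\ \ul{\Phi(\vec u)}-\ul{\Phi(\vec v)}\bigr\rangle
  \ \ge\ \norm{\vec u}_2\bigl(\norm{\vec u}_2-\delta R\bigr).
\]
\end{lemma}

\begin{proof}
Write $\vec a:=\ul{\Phi(\vec u)}$, $\vec b:=\ul{\Phi(\vec v)}$,
$x:=\norm{\vec u}_2$, $y:=\norm{\vec v}_2$ and $\lambda:=R/x\ge1$. Apply
\eqref{eq:lower} to the pair $(\lambda+1)\vec u,\ \vec v$ and \eqref{eq:upper}
to the pair $(\lambda-1)\vec u,\ \vec v$. Since the supports are disjoint,
\begin{align*}
  4\lambda\langle\vec a,\vec a-\vec b\rangle
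  &=\norm{(\lambda+1)\vec a-\vec b}_2^2-\norm{(\lambda-1)\vec a+\vec b}_2^2\\
  &\ge(1-\delta)\bigl((\lambda+1)^2x^2+y^2\bigr)
     -(1+\delta)\bigl((\lambda-1)^2x^2+y^2\bigr)\\
  &=4\lambda x^2-2\delta\,(R^2+x^2+y^2)\\
  &\ge4\lambda x^2-4\delta R^2 .
\end{align*}
Divide by $4\lambda=4R/x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\vec h:=\hat{\vec w}-\vec w^*$, and assume $\vec h\neq\vec0$. Both inputs
are feasible, so $\norm{\Phi(\vec h)}_2\le2\epsilon$. Let $S$ index $k$
components of $\vec h$ of largest norm, and set
\begin{gather*}
  \vec u:=\vec h_S,\qquad \vec z:=\vec h_{S^c},\qquad
  \sigma:=\sigma_k(\vec w^*)_1,\\
  x:=\norm{\vec u}_2>0,\qquad r:=x+\frac{2\sigma}{\sqrt k},\qquad
  R:=\sqrt{x^2+r^2}.
\end{gather*}

\emph{Step 1: Minimality.} Let $\Lambda$ index $k$ components of $\vec w^*$ of
largest norm, so that $\norm{\vec w^*_{\Lambda^c}}_1=\sigma$. The minimality of
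$\hat{\vec w}$ and the triangle inequality give
\[
  \norm{\vec w^*_\Lambda}_1+\sigma\ \ge\ \norm{\vec w^*+\vec h}_1\ \ge\
  \norm{\vec w^*_\Lambda}_1-\norm{\vec h_\Lambda}_1
  +\norm{\vec h_{\Lambda^c}}_1-\sigma .
\]
By the choice of $S$ and the Cauchy--Schwarz bound
$\norm{\vec u}_1\le x\sqrt k$, it follows that
\begin{gather*}
  \norm{\vec z}_1\le\norm{\vec h_{\Lambda^c}}_1
  \le\norm{\vec h_\Lambda}_1+2\sigma\le\norm{\vec u}_1+2\sigma\le r\sqrt k,\\
  \norm{\vec z}_\infty\le x/\sqrt k\le r/\sqrt k .
\end{gather*}
In particular $\norm{\vec z}_2^2\le\norm{\vec z}_1\norm{\vec z}_\infty\le r^2$,
so $\norm{\vec h}_2\le R$. It remains to bound $R$.

\emph{Step 2: Averaging.} Take $\vec v$ from Lemma~\ref{lem:average} and write
$\vec a:=\ul{\Phi(\vec u)}$. By linearity,
$\Phi(\vec u)=\Phi(\vec h)-\E\,\Phi(\vec v)$, where the expectation is a finite
sum. The triangle inequality in each $\mathcal Y_j$ gives, entry by entry,
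\[
  \vec a-\E\,\ul{\Phi(\vec v)}\ \le\ \ul{\Phi(\vec h)} .
\]
Lemma~\ref{lem:polar} applies to $\vec u$ and every value of $\vec v$, with the
same $R$. Since $\vec a$ has nonnegative entries,
\[
  x\,(x-\delta R)\ \le\
  \E\,\bigl\langle\vec a,\ \vec a-\ul{\Phi(\vec v)}\bigr\rangle\ \le\
  \bigl\langle\vec a,\ \ul{\Phi(\vec h)}\bigr\rangle\ \le\
  \sqrt{1+\delta}\;x\cdot2\epsilon .
\]
The last step uses Cauchy--Schwarz and \eqref{eq:upper} for the pair
$\vec u,\ \vec0$. Thus $x\le\delta R+2\sqrt{1+\delta}\,\epsilon$.

\emph{Step 3: Conclusion.} The number $R$ is the length of the plane vector
$(x,x)+(0,2\sigma/\sqrt k)$. Therefore
\[
  R\ \le\ \sqrt2\,x+\frac{2\sigma}{\sqrt k}\ \le\
  \sqrt2\,\delta R+2\sqrt{2(1+\delta)}\,\epsilon+\frac{2\sigma}{\sqrt k}.
\]
Since $\sqrt2\,\delta<1$, solving for $R$ gives \eqref{eq:bound}.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Barnes}
L.~Barnes, S.~Cameron, T.~Chow, E.~Cohen, K.~Frankston, B.~Howard, F.~Kochman,
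D.~Scheinerman and J.~VanderKam.
Efficient unbiased sparsification. arXiv:2402.14925, 2024.

\bibitem{CaiZhang}
T.~T. Cai and A.~Zhang.
Sparse representation of a polytope and recovery of sparse signals and low-rank
matrices. \emph{IEEE Trans. Inform. Theory}, 60(1):122--132, 2014.
arXiv:1306.1154.

\bibitem{Candes}
E.~J. Cand\`es.
The restricted isometry property and its implications for compressed sensing.
\emph{C. R. Math. Acad. Sci. Paris}, 346:589--592, 2008.

\bibitem{ChenLi}
W.~Chen and Y.~Li.
The high order block RIP condition for signal recovery. arXiv:1610.06294, 2016.

\bibitem{DG}
M.~E. Davies and R.~Gribonval.
Restricted isometry constants where $\ell^p$ sparse recovery can fail for
$0<p\le1$. \emph{IEEE Trans. Inform. Theory}, 55(5):2203--2214, 2009.

\bibitem{KWK}
D.~Kahl, A.~Weber and M.~Kschischo.
Sparse error localization in complex dynamic networks. arXiv:2006.04694, 2020.

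\bibitem{KWK2}
D.~Kahl, A.~Weber and M.~Kschischo.
Localization of invariable sparse errors in dynamic systems.
\emph{IEEE Trans. Control Netw. Syst.}, 2021. arXiv:2105.04304.

\bibitem{Madow}
W.~G. Madow.
On the theory of systematic sampling, II.
\emph{Ann. Math. Statist.}, 20:333--354, 1949.

\bibitem{TG}
Y.~Traonmilin and R.~Gribonval.
Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them
all. arXiv:1510.00504, 2015.

\bibitem{XuXu}
G.~Xu and Z.~Xu.
On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals.
arXiv:1305.6021, 2013.

\end{thebibliography}

\end{document}
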